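# Polynomial-Time Stability Verification in Stochastic Lur'e Systems via Subadditive Neural Supermartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study formal verification of almost-sure (a.s.) asymptotic stability for discrete-time Lur'e systems with multiplicative noise. These are linear plants in feedback with sector-bounded nonlinearities, such as neural network policies. Grid-based verifiers take time exponential in the state dimension $m$, and for discrete noise the problem is undecidable even without a nonlinearity. For noise with a bounded density we prove two results. (a) All policies in a sector stabilize the origin a.s. if and only if there is a certificate with one hidden layer of $m$ neurons, which needs to be checked at only $m$ states. (b) For a fixed stability margin, number of nonlinear channels and noise distribution, a deterministic learner-verifier loop finds such a certificate in polynomial time. We also synthesize certified policies in quasi-polynomial time, and show that the assumptions on the density, the margin and the channels cannot be dropped.

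## Introduction

A learned controller for a safety-critical system should come with a proof that the system returns to its operating point despite random disturbances. Lechner et al. (2022) obtain such proofs by learning a ranking supermartingale (RSM) in the form of a neural network. They verify its expected decrease without sampling, since sampling gives only statistical guarantees.

Their work leaves three questions open. Their verifier checks a grid whose size is exponential in the state dimension. Their learner may fail even when the system is stable. Finally, they certify convergence to an invariant region with non-empty interior, so convergence to an equilibrium has to be assumed.

These difficulties are already present for linear dynamics $x_{t+1}=A(\omega_t)x_t$. Stability is then determined by the top Lyapunov exponent, which cannot be approximated by any algorithm when $\omega_t$ is a coin flip (Tsitsiklis and Blondel 1997). The usual substitute, mean-square stability, is strictly stronger. For instance, $x_{t+1}=2.5\,\omega_tx_t$ with $\omega_t$ uniform on $[-1,1]$ converges a.s., while its second moment more than doubles at each step.

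In this work we answer all three questions for Lur'e systems whose noise has a bounded density. The policy is described by a sector, as in the classical absolute stability problem, and the certificate covers every policy in that sector. We assume no invertibility, irreducibility or positivity of the matrices, and no lower bound on the noise amplitude.

Our certificates are networks with the activation $|\cdot|^\theta$ for a small $\theta>0$. They are subadditive, so expected decrease on a basis implies expected decrease everywhere. The main step is to show that $\theta$ can be chosen independently of the dimension. A lookahead of $O(\log m)$ steps then suffices, and the scenario tree can be enumerated in polynomial time.

**Contributions.**

1. We show that a.s. stability with margin $\epsilon$ implies stability of a moment of order proportional to $\epsilon$. The constant depends only on the noise distribution (Theorem 1).
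2. We give sound and complete certificates with $m$ neurons, together with bounds on the stabilization time (Theorem 2).
3. We give a deterministic polynomial-time algorithm that learns and verifies them (Theorem 3).
4. We synthesize a certified policy in quasi-polynomial time whenever some linear feedback stabilizes with a margin (Theorem 4).

## Related Work

**Supermartingale certificates.** Žikelić et al. (2022) learn policies together with RSMs and observe that training gets stuck in local minima. Abate et al. (2026) give complete certificates for $\omega$-regular properties, and path-complete certificates treat arbitrary switching (arXiv:2612.19033). Checking the decrease condition of a general ReLU Lyapunov function is coNP-complete (Yarbrough et al. 2026). We identify a class of certificates that is complete and can also be found and checked efficiently.

**Absolute stability.** Matrix inequalities give sufficient conditions (Boyd et al. 1994). In the deterministic case, polyhedral Lyapunov functions are complete (Molchanov and Pyatnitskiy 1989), although for switched systems their size cannot be bounded in terms of the dimension (Ahmadi and Jungers 2015). The closest deterministic analogue of Theorem 3 is the approximation scheme of Blondel and Nesterov (2005) for the joint spectral radius.

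**Random linear systems.** Exponential a.s. stability implies stability of some small moment (Fang, Loparo and Feng 1994), of an order that depends on the system. Protasov and Jungers (2013) and Della Rossa and Jungers (2022) give hierarchies of bounds on the Lyapunov exponent, and Altschuler and Parrilo (2019) compute it for rank-one matrices. Its regularity for invertible matrices is studied by Avila, Eskin and Viana (2023) and Barrientos (2026). Ranade and Sahai (2017) characterize stabilizability of scalar systems with random actuation gain. We know of no earlier deterministic polynomial-time approximation scheme for our model, even when it has no nonlinearity.

**Techniques.** Fractional moments under bounded densities come from Aizenman and Molchanov (1993), and Comets and Vargas (2006) combine fractional moments with concentration for directed polymers. Deviation bounds from the Riesz representation are familiar from Goldstein and Schlag (2001). Our eigenfunctions are stochastic versions of the norms of Barabanov (1988). We also adapt a rescaling argument of Bochi (2003), barycentric spanners (Awerbuch and Kleinberg 2004), a peeling argument of Varadarajan and Xiao (2012), and the variational approach to positions of convex bodies (Giannopoulos and Milman 2000).

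## Preliminaries

We consider the closed-loop system
$$x_{t+1}=A(\omega_t)x_t+B(\omega_t)\pi_t(x_t),\qquad t\in\mathbb N_0, \tag{1}$$
where $x_t\in\mathbb R^m$, $\pi_t:\mathbb R^m\to\mathbb R^n$, and the $\omega_t\in\mathbb R^p$ are independent with distribution $d$. The matrices $A(\omega)$ and $B(\omega)$ are affine in $\omega$. We write $\|\cdot\|$ for the Euclidean norm and $x[i]$ for a coordinate.

**Model assumptions.** The coordinates of $\omega$ are independent. Each has a density bounded by $D\ge1$ and satisfies $\mathbb E|\omega[j]|\le1$. This includes triangular, uniform and Gaussian noise. The noise amplitude is part of $A$ and $B$, so it does not affect $D$. Put
$$\sigma=\lceil c_0\sqrt p\,\log(2D)\rceil,$$
where $c_0$ is an absolute constant fixed in Lemma 3.

**Admissible policies.** We are given seminorms $g_1,\dots,g_n$, each of the form $\|C_ix\|_1$ or $\|C_ix\|_\infty$. A policy is *admissible* if the maps $\pi_t$ are Borel and
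$$|\pi_t(x)[i]|\le g_i(x)\quad\text{for all }t,x,i.$$
A nominal linear gain can be absorbed into $A$. The model covers saturations, plant nonlinearities such as $\sin$, and neural policies of any size that have $n$ outputs, vanish at the origin and have a known Lipschitz bound.

Let $\mathcal D$ be the compact convex set of matrices $\Delta$ with $|(\Delta x)[i]|\le g_i(x)$ for all $x$ and $i$. At each $x$, the admissible outputs are exactly the vectors $\Delta x$ with $\Delta\in\mathcal D$. Put $M(\omega,\Delta)=A(\omega)+B(\omega)\Delta$.

**Almost-sure stability.** The system is *a.s. stable* if $x_t\to0$ a.s. for every admissible policy and every initial state. Its *exponent* $\lambda\in[-\infty,\infty)$ is the least number such that $\limsup_t t^{-1}\log\|x_t\|\le\lambda$ a.s. in all these cases. For $B=0$ this is the top Lyapunov exponent. The system has *margin* $\epsilon\in(0,1]$ if $\lambda\le-\epsilon$.

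## Theoretical Results

**Subadditive supermartingales.** For $0<\theta\le1$, a *$\theta$-seminorm* is a finite function $N\ge0$ with $N(x+y)\le N(x)+N(y)$ and $N(cx)=|c|^\theta N(x)$. It is continuous, and its zeros form a subspace. It is a *$\theta$-norm* if it vanishes only at $0$. Define
$$TN(x)=\max_{\Delta\in\mathcal D}\ \mathbb E\,N(M(\omega,\Delta)x).$$
The operator $T$ is monotone and sublinear, and it preserves $\theta$-seminorms. Under every admissible policy, $\mathbb E[N(x_{t+1})\mid x_t]\le TN(x_t)$.

**Theorem 1.** *Let $0<\theta\le1/\sigma$. For every real $r>\theta\lambda+\sigma^2\theta^2$ there is a $\theta$-norm $N$ with $TN\le e^rN$. In particular, $\mathbb E\|x_t\|^\theta=O(e^{rt})$ under every admissible policy.*

The bound does not involve $m$, $n$ or the size of the matrices. To prove it, we construct an eigenfunction of $T$ whose logarithm is subharmonic on complex lines. This property survives the maximum over policies, and it forces the eigenfunction to be nearly constant as a function of one disturbance. All proofs are in the Supplementary Material.

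**Definition 1.** Let $W$ be an invertible $m\times m$ matrix, let $b_1,\dots,b_m$ be the columns of $W^{-1}$, and put
$$V_W(x)=\sum_{i=1}^m|(Wx)[i]|^\theta .$$
The triple $(W,\theta,\ell)$ is a *basis certificate* if $T^\ell V_W(b_j)\le\frac12$ for $j=1,\dots,m$.

**Theorem 2.** *The following are equivalent:*

1. *the system is a.s. stable;*
2. *$\lambda<0$;*
3. *a basis certificate exists.*

*If the system has margin $\epsilon$, one can take $\theta=\epsilon/(4\sigma^2)$ and $\ell=\lceil8\sigma^2\epsilon^{-2}\log(2m)\rceil$. If $\lambda>0$, then some continuous time-invariant admissible policy gives $\|x_t\|\to\infty$ from some initial state with probability at least $\frac12$.*

**Bounds on the convergence time.** Let $V=V_W$ belong to a basis certificate. Since $x=\sum_j(Wx)[j]\,b_j$, subadditivity gives $T^\ell V\le V/2$ everywhere. By sublinearity of $T$,
$$\bar V=\sum_{j=0}^{\ell-1}2^{j/\ell}T^jV\qquad\text{satisfies}\qquad T\bar V\le2^{-1/\ell}\bar V. \tag{2}$$
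Thus $\bar V$ is a one-step RSM for every neighbourhood of the origin. The maximal inequality for nonnegative supermartingales gives, for every $r>0$,
$$\mathbb P\big[V(x_s)>r\text{ for some }s\ge t\big]\le2^{-t/\ell}\,\bar V(x_0)/r.$$

**General nonlinear dynamics.** Suppose that $x_{t+1}=f(x_t,\omega_t)$ with $\mathbb E\|f(x,\omega)-A(\omega)x\|=o(\|x\|)$, and that the linearization has a basis certificate. By subadditivity, $\mathbb E\bar V(f(x,\omega))\le2^{-1/(2\ell)}\bar V(x)$ on some set $\{\bar V\le r\}$. From $\{\bar V<r/2\}$ the system therefore converges to $0$ with probability at least $\frac12$. If this open set is reached a.s. from every state, Lévy's zero-one law gives $x_t\to0$ a.s. Such reachability is what Lechner et al. verify, so their method no longer needs an invariant or a priori stable neighbourhood in this case.

## Method for Stability Verification

Fix $n$, $d$ and $\epsilon$, with $1/\epsilon$ an integer. The input consists of the rational coefficients of $A$, $B$ and the $C_i$, of total bit length $L$. Put
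$$\theta=\frac{\epsilon}{4\sigma^2},\qquad\alpha=\frac{\theta\epsilon}2,\qquad\delta=\frac\alpha4 .$$

**Theorem 3.** *Algorithm 1 is deterministic. It either returns a basis certificate or correctly reports that $\lambda>-\epsilon$. Its running time is at most $C\,m^{O(\epsilon^{-3}\log(2/\epsilon))}L^{O(1)}$, where $C$ depends only on $n,d,\epsilon$ and the implied constants depend only on $n,p,D$.*

Multiplying $A$ and $B$ by $c>0$ adds $\log c$ to $\lambda$. Scanning over $c$ therefore approximates $\max\{\lambda,-L\}$ to any fixed additive accuracy in deterministic polynomial time.

### Discretization

We discretize the disturbance and the policy output, but not the state.

**Lemma 1.** *There are a finite set $\Gamma\subset[-1,1]$ of rationals and a finite weighted sum $\tilde{\mathbb E}$ over rational disturbances, with positive rational weights, such that for every $\theta$-seminorm $N$:*

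1. *$e^{-\delta/2}\,\mathbb EN(z(\omega))\le\tilde{\mathbb E}N(z(\omega))\le e^{\delta/2}\,\mathbb EN(z(\omega))$ for every affine map $z$;*
2. *$e^{-\delta}TN\le\tilde TN\le e^{\delta}TN$, where*
$$\tilde TN(x)=\max_{\gamma\in\Gamma^n}\tilde{\mathbb E}\,N\big(A(\omega)x+B(\omega)(\gamma[i]\,g_i(x))_{i\le n}\big).$$

*Both depend only on $n,d,\epsilon$. The number $Z$ of pairs $(\gamma,\omega)$ satisfies $\log Z=O(\epsilon^{-1}\log(2/\epsilon))$.*

Choose $\ell=O(\epsilon^{-2}\log(2m/\epsilon))$ so that
$$96\,m^6\big(1+\log(mZ^\ell)\big)\le e^{\alpha\ell/2}. \tag{3}$$

### Verifier

The verifier evaluates $\tilde T^\ell V_W(b_j)$ by dynamic programming on a tree with $Z^\ell$ leaves. It approximates each leaf value from below within a factor of $2$, and obtains a rational $v_j$ with
$$v_j\le\tilde T^\ell V_W(b_j)\le2v_j.$$
It accepts if all $v_j\le\tau$, where $\tau$ is a rational in $[e^{-\delta\ell}/8,\,e^{-\delta\ell}/4]$.

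Suppose instead that $v_j>\tau$. At each node, the output selected by the dynamic program is $\Delta y$, where $y$ is the state at that node and $\Delta\in\mathcal D$. Row $i$ of $\Delta$ can be taken to be $\gamma[i]$ times a signed row, or a signed sum of rows, of $C_i$. We freeze these matrices and run the resulting scenarios from an arbitrary initial state $x$. The weighted sum of $V_W$ over their endpoints is the *counterexample*
$$F(x)=\sum_{k=1}^R|\langle a_k,x\rangle|^\theta,\qquad R\le mZ^\ell .$$
The weights are absorbed into the $a_k$, which are rational because $1/\theta$ is an integer. By construction, and by backward induction with Lemma 1,
$$F(b_j)\ge e^{-\delta\ell}/8,\qquad F\le e^{\delta\ell}\,T^\ell V_W. \tag{4}$$

### Learner

The learner turns a counterexample into one new neuron. Since $F$ is not convex, it uses the following substitute for a supporting hyperplane.

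**Lemma 2.** *Given $F$ as above and a rational $b$ with $F(b)>0$, one can find in polynomial time a vector $a\in\{a_1,\dots,a_R\}$ with $\langle a,b\rangle\ne0$ and*
$$\left|\frac{\langle a,x\rangle}{\langle a,b\rangle}\right|^\theta\le2m(1+\log R)\,\frac{F(x)}{F(b)}\qquad\text{for all }x.$$

Let $G=2^{O(L)}$ be a positive integer bounding $\mathbb E\max_\Delta\|M(\omega,\Delta)\|$, and put $H=m^{1/\theta}(3G)^{\ell m/\theta}$.

> **Algorithm 1: Verification of a.s. stability**
>
> Set $W\leftarrow I$. Repeat $\lfloor m\log_2H\rfloor+1$ times:
>
> 1. Run the verifier. If it accepts, return $(W,\theta,\ell)$.
> 2. Choose $j$ with $v_j>\tau$. Apply Lemma 2 to its counterexample and to $b_j$.
> 3. Round $h=3a/\langle a,b_j\rangle$ to a dyadic vector $w$ with $\|w-h\|\le\min\{2^{-1/\theta},1/\|b_j\|\}$.
> 4. If $\|w\|>H$, leave the loop. Otherwise replace row $j$ of $W$ by $w$.
>
> Report that $\lambda>-\epsilon$.

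Each counterexample at least doubles $|\det W|$. If the system has margin $\epsilon$, every neuron stays below one fixed $\theta$-norm, which bounds the determinant and hence the number of iterations.

### Learning stable policies

Add a control term $B'(\omega_t)u_t$ to (1), where $B'$ is affine and $u_t\in\mathbb R^{n'}$. The maps $\pi_t$ now model unknown plant nonlinearities. The next result counts operations on real numbers, including powers and Gaussian samples.

**Theorem 4.** *Fix $n,n',d,\epsilon$. There is a randomized algorithm using $(mL)^{O(\log 2m)}$ operations with the following properties.*

1. *It either fails or returns a time-invariant Borel feedback $u(x)$ under which the system is a.s. stable. The feedback can be evaluated deterministically within the same operation bound.*
2. *If some linear feedback $u=Kx$ with $\|K\|\le2^L$ gives margin $\epsilon$, it fails with probability at most $\frac12$.*

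Only the learner uses randomness, so a returned feedback is always correct. That feedback is in general nonlinear and may be discontinuous.

## Limits of Verification

**Proposition 1.** *Distinguishing $\lambda\le-\epsilon$ from $\lambda\ge0$ is:*

1. *undecidable if $\omega$ is a fair coin, already for $B=0$ and $\epsilon=1$;*
2. *NP-hard if $1/\epsilon$ is part of the input in unary, already for $n=2$;*
3. *NP-hard if $n$ is part of the input, already for $\epsilon=1/20$.*

We do not know whether the disturbance dimension $p$ must be fixed in Theorem 3.

## Conclusion

For Lur'e systems whose noise has a bounded density, a.s. stability has complete certificates with $m$ neurons. With the margin, the channels and the noise fixed, they can be learned and formally verified in polynomial time. Completeness refers to the whole sector, so a particular neural policy may be stabilizing although its sector is not. The degree of the polynomial is large, and we have not evaluated the method experimentally. Polynomial dependence on $p$ and polynomial-time synthesis remain open.

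# Supplementary Material

## Proofs of Theorem 1 and Theorem 2

### An Aside on Subharmonic Functions

We use four classical facts.

- **(F1)** Call a continuous $\varphi\ge0$ on $\mathbb C$ *log-subharmonic* if $\log\varphi$ is subharmonic or $\varphi\equiv0$. Sums, integrals, suprema and locally uniform limits of such functions are log-subharmonic whenever they are continuous.
- **(F2)** If $u\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $u(s)\le\log^+|s|+O(1)$, then
$$u(s)=c+\int\log\frac{|s-\zeta|}{\max\{1,|\zeta|\}}\,d\nu(\zeta)$$
for a constant $c$ and a measure $\nu$ of mass at most $1$ (Hayman and Kennedy 1976, Ch. 4).
- **(F3)** If $\mathbb P[|Y|\ge y]\le2e^{-y/k}$ for all $y\ge0$, then $\mathbb Ee^{q(Y-\mathbb EY)}\le e^{C^2k^2q^2}$ for $|q|\le1/(Ck)$, with $C$ absolute (Vershynin 2018, §2.7).
- **(F4)** If the partial sums of an integrable stationary sequence tend to $-\infty$ a.s., then its mean is negative (Kesten 1975).

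Let $\mathcal P$ be the cone of complex $\theta$-seminorms on $\mathbb C^m$ that are log-subharmonic on every complex affine line. It contains $V_I$. The formula for $T$ makes sense on $\mathbb C^m$, and $T\mathcal P\subseteq\mathcal P$ by (F1).

**Lemma 3.** *Let $\theta\le1/\sigma$ and $N\in\mathcal P$. If $z:\mathbb R^p\to\mathbb R^m$ is affine and $N\circ z\not\equiv0$, then*
$$\mathbb E\big[N(z(\omega))\big]\cdot\mathbb E\big[N(z(\omega))^{-1}\big]\le e^{\sigma^2\theta^2}.$$

*Proof.* Let $s$ be one coordinate of $\omega$, and for $\zeta\in\mathbb C$ put $Y_\zeta=\log(|s-\zeta|/\max\{1,|\zeta|\})$. Since $e^{Y_\zeta}\le1+|s|$, we have $\mathbb P[Y_\zeta\ge y]\le2e^{-y}$.

We claim that $\mathbb P[e^{Y_\zeta}\le v]\le2\sqrt{Dv}$. This is trivial for $v>\frac12$. For $|\zeta|\le2$ the probability is at most $\min\{1,4Dv\}$. For $|\zeta|>2$ and $v\le\frac12$ it is at most $\min\{2Dv|\zeta|,\,2/|\zeta|\}$, by the density bound and Markov's inequality. Taking geometric means proves the claim.

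By (F3), there is $\kappa=O(\log^2(2D))$ such that, for all $\zeta$,
$$\mathbb Ee^{q(Y_\zeta-\mathbb EY_\zeta)}\le e^{\kappa q^2}\qquad(|q|\le\kappa^{-1/2}).$$
Choose $c_0$ so that $\sigma^2\ge2p\kappa$.

Put $U(\omega)=\theta^{-1}\log N(z(\omega))$. It is integrable, since $N\circ z$ lies between $|f|^\theta$, for some nonzero affine function $f$, and $C(1+\|\omega\|)^\theta$. Fix all coordinates except the $j$-th. For almost every such choice, $U$ extends to a function of $\omega[j]\in\mathbb C$ to which (F2) applies. Write $\mathbb E_j$ for integration over $\omega[j]$. Then
$$U-\mathbb E_jU=\int(Y_\zeta-\mathbb EY_\zeta)\,d\nu(\zeta),$$
and Jensen's inequality gives $\mathbb E_je^{q(U-\mathbb E_jU)}\le e^{\kappa q^2}$.

The $j$-th increment of the Doob martingale of $U$ is the average of $U-\mathbb E_jU$ over the later coordinates. It obeys the same conditional bound, again by Jensen's inequality. Hence $\mathbb Ee^{q(U-\mathbb EU)}\le e^{p\kappa q^2}$. Multiply the cases $q=\theta$ and $q=-\theta$. ∎

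**Lemma 4.** *For each $\theta\in(0,1]$ there is $\rho_\theta\ge0$ such that:*

1. *$TN=\rho_\theta N$ for some $N\in\mathcal P$ with $\sum_iN(e_i)=1$;*
2. *for every $\rho>\rho_\theta$ there is a $\theta$-norm $N'$ with $TN'\le\rho N'$.*

*Proof.* Each $N\in\mathcal P$ with $\sum_iN(e_i)=1$ satisfies $|N(x)-N(y)|\le V_I(x-y)$. These functions therefore form a compact convex set under uniform convergence on the unit ball, and $T$ is continuous on it.

For $\eta>0$, apply Schauder's theorem to the normalization of $N\mapsto TN+\eta V_I$. This gives
$$TN_\eta+\eta V_I=r_\eta N_\eta.$$
So $N_\eta$ is a $\theta$-norm with $TN_\eta\le r_\eta N_\eta$. The numbers $r_\eta$ stay bounded as $\eta\to0$. Let $(N,\rho_\theta)$ be a subsequential limit of $(N_\eta,r_\eta)$. ∎

### Theorem Proofs

*Proof of Theorem 1.* Part 2 of Lemma 4 gives $\mathbb E\|x_t\|^\theta=O(\rho^t)$ for every $\rho>\rho_\theta$ and every admissible policy. By Markov's inequality and the Borel–Cantelli lemma,
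$$\theta\lambda\le\log\rho_\theta. \tag{5}$$
It remains to show that $\log\rho_\theta\le\theta\lambda+\sigma^2\theta^2$. We may assume that $\rho_\theta>0$.

Take the eigenfunction $N$ of Lemma 4 and a Borel maximizer $\Delta(x)$ in the definition of $TN(x)$. Run the *greedy policy* $\pi(x)=\Delta(x)x$ from a vector $e_i$ with $N(e_i)>0$. Whenever $N(x_t)>0$, Lemma 3 gives
$$\mathbb E[N(x_{t+1})^{-1}\mid x_t]\le\beta N(x_t)^{-1},\qquad\beta=e^{\sigma^2\theta^2}/\rho_\theta.$$
So $N(x_t)>0$ a.s. for all $t$. Since $N\le C\|\cdot\|^\theta$, we obtain
$$\mathbb E\|x_t\|^{-\theta}=O(\beta^t). \tag{6}$$
By Borel–Cantelli, $\liminf_t t^{-1}\theta\log\|x_t\|\ge-\log\beta$ a.s. Hence $\theta\lambda\ge\log\rho_\theta-\sigma^2\theta^2$. ∎

*Proof of Theorem 2.* Statement 3 implies statement 1 by (2), since $\bar V(x_t)$ is a nonnegative supermartingale whose mean tends to $0$.

*Statement 2 implies statement 3.* Let $\lambda\le-\epsilon$, $\theta=\epsilon/(4\sigma^2)$ and $\alpha=\theta\epsilon/2$. Theorem 1 gives a $\theta$-norm $N$ with $TN\le e^{-\alpha}N$. As in Auerbach's lemma, choose real vectors $b_1,\dots,b_m$ in the compact set $\{N\le1\}$ that maximize $|\det(b_1,\dots,b_m)|$. Let $W$ be the inverse of the matrix with these columns.

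Cramer's rule gives $|(Wx)[i]|^\theta\le N(x)$, and subadditivity gives $N\le V_W$. Thus
$$N\le V_W\le mN. \tag{7}$$
It follows that $T^\ell V_W(b_j)\le me^{-\alpha\ell}\le\frac12$ for the stated $\ell$.

*Statement 1 implies statement 2.* Suppose that $\lambda\ge0$. By (5), (6) and Jensen's inequality, the greedy policy for $\theta$ satisfies $\mathbb E\log\|x_t\|\ge-\sigma^2\theta t-C_\theta$. Choose $\theta_k\to0$ and $t_k\to\infty$ with $C_{\theta_k}/t_k\to0$. Let $\nu_k$ be the average, over $t<t_k$, of the law of $(x_t/\|x_t\|,\Delta(x_t))$. Let $\nu$ be a weak limit point of the $\nu_k$.

The function $c(x,\Delta)=\mathbb E\log\|M(\omega,\Delta)x\|$ is upper semicontinuous and bounded above for unit $x$. Since $\liminf_k\int c\,d\nu_k\ge0$, we have $\int c\,d\nu\ge0$. In particular, $\nu$ gives no mass to pairs with $M(\cdot,\Delta)x\equiv0$. At every other pair, $M(\omega,\Delta)x\ne0$ a.s., so the law of the next direction is weakly continuous there. Passing to the limit shows that one step from $\nu$ reproduces its first marginal.

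Draw the initial direction from this marginal, and at each step draw $\Delta_t$ from the conditional law of $\nu$ given the current direction. The increments of $\log\|x_t\|$ are then stationary and integrable, with nonnegative mean. By (F4), $x_t\not\to0$ with positive probability. By Fubini's theorem we can fix the initial state and the random seeds used to draw the $\Delta_t$. This leaves an admissible policy that violates statement 1.

*The case $\lambda>0$.* Choose $\theta<\min\{\lambda/\sigma^2,1/\sigma\}$, so that $\beta<1$ by (5). By (6), the greedy trajectory diverges a.s., and $\mu=\sum_t\mathrm{Law}(x_t)$ is finite on bounded sets. Lusin's theorem gives a closed set on which $\Delta(\cdot)$ is continuous and whose complement has $\mu$-measure at most $\frac12$. Extend $\Delta(\cdot)$ from this set by Tietze's theorem, and project the extension onto the convex set $\mathcal D$. The resulting continuous policy produces the greedy trajectory with probability at least $\frac12$. ∎

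## Proofs of Theorem 3 and Theorem 4

*Proof of Lemma 1.* Let $1/\eta$ be an integer. Define $\tilde\omega[j]$ by rounding $\omega[j]$ to a nearest multiple of $\eta$ if $|\omega[j]|\le1/\eta$, and put $\tilde\omega[j]=0$ otherwise. Since $\theta\le\frac12$,
$$\mathbb E|\omega[j]-\tilde\omega[j]|^\theta\le\eta^\theta+\eta^{1-\theta}\le2\eta^\theta .$$

Write $z(\omega)=z_0+\sum_j\omega[j]z_j$, and let $\omega'[j]$ be an independent copy of $\omega[j]$. Subadditivity gives
$$\mathbb E|\omega[j]-\omega'[j]|^\theta\,N(z_j)\le2\,\mathbb EN(z(\omega)).$$
The two copies differ by at least $1/(4D)$ with probability at least $\frac12$. So $N(z_j)\le16D\,\mathbb EN(z(\omega))$, and
$$|\mathbb EN(z(\tilde\omega))-\mathbb EN(z(\omega))|\le32pD\eta^\theta\,\mathbb EN(z(\omega)).$$

Next let $\Gamma=\eta\mathbb Z\cap[-1,1]$. For $\gamma\in[-1,1]^n$, let $\psi(\gamma)$ be the expression maximized in $\tilde TN(x)$. If $\tilde\gamma$ is a nearest grid point, subadditivity gives
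$$\psi(\gamma)\le\psi(\tilde\gamma)+\eta^\theta\sum_i\big(\psi(e_i)+\psi(0)\big)\le(1+2n\eta^\theta)\max_{\Gamma^n}\psi. \tag{8}$$

Take $\eta$ maximal subject to $\eta^\theta\le\delta/(256D(n+p))$. Replace the nonzero probabilities of $\tilde\omega$ by rationals within a factor $e^{\delta/4}$. Both claims follow, and $Z\le(2\eta^{-2}+1)^{n+p}$. ∎

*Proof of Lemma 2.* Discard zero vectors. A *spanner* of a finite list is a basis of its span, chosen from the list, in which every listed vector has coefficients of modulus at most $2$. To find one, start from any such basis and exchange a vector whenever a coefficient exceeds $2$ in modulus. Each exchange doubles the volume, so this takes polynomial time for rational input.

Let $S_1$ be a spanner of the $a_k$, let $S_2$ be a spanner of the remaining vectors, and so on. For $a\in S_j$ and each $i\le j$,
$$|\langle a,x\rangle|^\theta\le2\sum_{a'\in S_i}|\langle a',x\rangle|^\theta .$$
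Summing over $i\le j$ gives $j\,|\langle a,x\rangle|^\theta\le2F(x)$.

Now choose $j$ and $a\in S_j$ to maximize $j\,|\langle a,b\rangle|^\theta$, and call the maximum $\mu$. Each $S_i$ has at most $m$ elements, so
$$F(b)\le m\mu\sum_{i\le R}\frac1i\le m\mu(1+\log R).$$
Combining the two inequalities proves the lemma. ∎

**Lemma 5.** *If $\lambda\le-\epsilon$, then for every $\ell$ there is a $\theta$-norm $N^*$ with*
$$T^\ell N^*\le m^4e^{-\alpha\ell}N^*,\qquad\|x\|^\theta\le N^*(x)\le(H\|x\|)^\theta .$$

*Proof.* Take $N$ and $W$ from (7). Let $s_1\le\dots\le s_m$ be the singular values of $W$, with orthonormal right singular vectors $o_i$. Put $f_i=|\langle o_i,\cdot\rangle|^\theta$ and $V_s=\sum_is_i^\theta f_i$. Both $V_s(x)$ and $V_W(x)$ lie between $\|Wx\|^\theta$ and $m\|Wx\|^\theta$. So $N/m\le V_s\le m^2N$, and $T^\ell V_s\le m^3e^{-\alpha\ell}V_s$. The numbers $c_{ij}=T^\ell f_i(o_j)$ therefore satisfy
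$$(s_i/s_j)^\theta c_{ij}\le m^3e^{-\alpha\ell}.$$
They also satisfy $c_{ij}\le G^\ell$, because $f_i\le\|\cdot\|^\theta$.

Let $\chi=(3G)^{\ell/\theta}$. Define $s'_1=1$ and $s'_{i+1}/s'_i=\min\{s_{i+1}/s_i,\chi\}$. For each pair $i,j$, either $s'_i/s'_j\le s_i/s_j$ or $s'_i/s'_j\le1/\chi$. In both cases $(s'_i/s'_j)^\theta c_{ij}\le m^3e^{-\alpha\ell}$.

Put $N^*=V_{s'}$. Summing over $i$ gives $T^\ell N^*(o_j)\le m^4e^{-\alpha\ell}(s'_j)^\theta$, and subadditivity extends the inequality to all $x$. The bounds on $N^*$ follow from $1\le s'_i\le\chi^m$. ∎

*Proof of Theorem 3.* Lemma 1 and the monotonicity of $\tilde T$ give $T^\ell V_W\le e^{\delta\ell}\tilde T^\ell V_W$ by induction. So an accepted $W$ satisfies $T^\ell V_W(b_j)\le2e^{\delta\ell}\tau\le\frac12$, and the output is a basis certificate.

Suppose that $\lambda\le-\epsilon$, and take $N^*$ from Lemma 5. We show that every row $w$ of $W$ always satisfies
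$$|\langle w,x\rangle|^\theta\le N^*(x)\quad\text{for all }x. \tag{9}$$
This holds for $W=I$. If it holds at the start of an iteration, then $V_W\le mN^*$, and (4) gives $F\le m^5e^{(\delta-\alpha)\ell}N^*$. By Lemma 2, (4) and (3),
$$|\langle h,x\rangle|^\theta\le48\,m^6(1+\log R)\,e^{(2\delta-\alpha)\ell}N^*(x)\le\tfrac12N^*(x).$$
Rounding adds at most $\frac12\|x\|^\theta\le\frac12N^*(x)$, so (9) is preserved. In particular $\|w\|\le H$, and step 4 never leaves the loop.

Replacing row $j$ by $w$ multiplies $\det W$ by $\langle w,b_j\rangle\ge2$. Hadamard's inequality gives $|\det W|\le H^m$. So there are at most $m\log_2H$ replacements, and the algorithm returns a certificate.

Finally, on every input we have $|\det W|\ge1$ and rows of norm at most $H$, so $\|b_j\|\le H^{m-1}$. The entries of $W$ therefore need $O(m\log H+1/\theta)$ bits. There are $O(m\log H)$ iterations, each taking time polynomial in $Z^\ell$, $L$ and $\log H$. This gives the stated bound. ∎

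For Theorem 4 we need two lemmas that use only values of a $\theta$-norm. Call a $\theta$-norm *$J$-conditioned* if it lies between $J^{-1}\|\cdot\|^\theta$ and $J\|\cdot\|^\theta$.

**Lemma 6.** *Fix $k$ and $\theta$, and let $\psi$ be a $J$-conditioned $\theta$-norm on $\mathbb R^{1+k}$. Using $O(\log2J)$ evaluations accurate within a factor of $2$, one can construct $\eta^{-O(1)}$ points $u\in\mathbb R^k$, one of which minimizes $\psi(1,u)$ within a factor $1+\eta$, for any $0<\eta\le\frac12$.*

*Proof.* Maintain a basis $f_0,\dots,f_k$ with $\psi(f_i)\le1$, starting from a scaled standard basis. On the boundary of the cube $\{\sum c_if_i:\|c\|_\infty\le1\}$, take a grid of constant size that is $\frac1{16}$-dense for $\psi$. If a grid point $z$ has estimated value at most $\frac14$, replace some $f_i$ with $|c_i|=1$ by $2z$. This doubles the absolute determinant, so it happens $O(\log2J)$ times.

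When no such point remains,
$$\tfrac1{16}\|c\|_\infty^\theta\le\psi\Big(\sum_ic_if_i\Big)\le(k+1)\|c\|_\infty^\theta.$$
Let $r$ be the distance from $0$ to the slice $\{(1,u)\}$ in these coordinates. A minimizer has norm $O(r)$. A grid on that part of the slice, with mesh a small constant times $\eta^{1/\theta}r$, has the required property. ∎

**Lemma 7.** *Let $F$ be a $J$-conditioned $\theta$-norm on $\mathbb R^m$, with $\theta$ fixed. With probability $1-\xi$, using $\mathrm{poly}(m,\log J,1/\xi)$ operations and evaluations of relative accuracy $1/\mathrm{poly}(m)$, one can find an invertible $P$ with*
$$F(Pv)\le(64m/\theta)\,F(Pv')\quad\text{for all unit vectors }v,v'.$$

*Proof.* Let $g$ be a standard Gaussian vector, and put
$$\phi(P)=\mathbb EF(Pg),\qquad\Sigma=\mathbb E\big[F(Pg)(gg^\top-I)\big]/\phi(P).$$
For a unit vector $v$, write $g=g_\perp+tv$. Reflecting $t$ gives $\mathbb E|2t|^\theta F(Pv)\le2\phi(P)$. Also $|F(Pg)-F(Pg_\perp)|\le|t|^\theta F(Pv)$, while $\mathbb E[F(Pg_\perp)(t^2-1)]=0$. Since $\mathbb E|2t|^\theta\ge\frac12$ and $\mathbb E[|t|^\theta|t^2-1|]\le2$,
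$$\tfrac12\,v^\top\Sigma v\le F(Pv)/\phi(P)\le4. \tag{10}$$
In particular $\mathbb EF(Pg_\perp)\le5\phi(P)$. Expanding the density of $(1+s)t$ to second order in $s$ now gives, with $C$ absolute and $0\le s\le\frac12$,
$$\phi\big(P(I+svv^\top)\big)\le\phi(P)\,\big(1+s\,v^\top\Sigma v+Cs^2\big).$$

Start from $P=I$, and estimate $\Sigma$ within $\theta/(8m)$ in operator norm. Polynomially many samples suffice by Chebyshev's inequality, because $F(Pg)\le4\phi(P)\|g\|^\theta$. If the estimate is at least $\frac{\theta}{4m}I$, stop. The conclusion then follows from (10).

Otherwise we obtain a unit $v$ with $v^\top\Sigma v\le3\theta/(8m)$. Replace $P$ by $P(I+svv^\top)$, where $s$ is a small absolute constant times $\theta/m$. This decreases
$$\log\phi(P)-\tfrac\theta m\log|\det P|$$
by $\Omega(\theta^2/m^2)$. The potential starts at a value of at most $\log(Jm)$, and by (10) it is always at least $-\log(4J)$. So the number of steps is polynomial. A union bound over the estimates completes the proof. ∎

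*Proof of Theorem 4.* Put $\ell=\lceil2\alpha^{-1}\log(3072\,m^6/\theta)\rceil$. Choose $G$, and hence $H$, large enough for every closed loop $u=Kx$ with $\|K\|\le2^L$. Let
$$\iota=\frac{e^{-\alpha\ell}}{(1+2^L)\,\ell\,(e^\delta G)^\ell}.$$
Starting from $V_0=V_W$, define
$$\psi_j(x,u)=\max_{\Delta\in\mathcal D}\tilde{\mathbb E}\,V_{j-1}\big(M(\omega,\Delta)x+B'(\omega)u\big)+\iota\big(\|x\|^\theta+\|u\|^\theta\big),$$
$$V_j(x)=\min_u\psi_j(x,u).$$
For $1\le j\le\ell$ these are $\theta$-norms. While the rows of $W$ have norm at most $H$, they are $J$-conditioned with $\log J$ polynomial in $m$ and $L$.

*Evaluation.* By homogeneity we may take $\|x\|=1$. We handle the minimum by applying Lemma 6 to $(c,u)\mapsto\psi_j(cx,u)$, and the maximum by (8) with a finer grid. Each level of the recursion loses a factor $1+O(\eta)$ and makes $\mathrm{poly}(1/\eta,\log J)$ recursive calls. So $V_j(x)$ and a near-minimizing $u$ can be computed deterministically, to relative accuracy $1/\mathrm{poly}(m)$, in $(mL)^{O(\log2m)}$ operations.

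*The loop.* Run Algorithm 1 with $F=V_\ell$ and without rounding. The verifier computes upper estimates of the $F(b_j)$ within a factor of $2$, and accepts if all are at most $e^{-\delta\ell}/4$. Otherwise $F(b_j)\ge e^{-\delta\ell}/8$ for some $j$. The learner then takes $P$ from Lemma 7 and puts $a=(PP^\top)^{-1}b_j$. By the Cauchy–Schwarz inequality,
$$\left|\frac{\langle a,x\rangle}{\langle a,b_j\rangle}\right|^\theta\le\left(\frac{\|P^{-1}x\|}{\|P^{-1}b_j\|}\right)^{\theta}\le\frac{64m}\theta\,\frac{F(x)}{F(b_j)}.$$
Choose $\xi$ so that all calls to Lemma 7 succeed with probability at least $\frac12$.

*Part 2.* Let $T_K$ be the operator of the closed loop $u=Kx$, and take $N^*$ from Lemma 5 for this closed loop. Assume (9). Substituting $u=Kx$ at every level gives
$$F\le e^{\delta\ell}T_K^\ell V_W+e^{-\alpha\ell}\|\cdot\|^\theta\le2m^5e^{(\delta-\alpha)\ell}N^*.$$
Hence
$$|\langle h,x\rangle|^\theta\le3072\,m^6\theta^{-1}e^{-\alpha\ell/2}N^*(x)\le N^*(x).$$
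So (9) is preserved, and the determinant argument of Theorem 3 shows that the verifier accepts.

*Part 1.* Put $r=4^{1/\ell}e^\delta$. Acceptance and subadditivity give $r^\ell V_\ell\le V_0$. Therefore
$$\underline V:=\min_{0\le j<\ell}r^jV_j\ \ge\ \min_{1\le j\le\ell}r^jV_j .$$
At the state $x$, the feedback computes $j\in\{1,\dots,\ell\}$ and $u$ with $r^j\psi_j(x,u)\le2^{1/\ell}\,\underline V(x)$, and applies $u$. For every admissible nonlinearity, Lemma 1 gives
$$\mathbb E\big[\underline V(x_{t+1})\mid x_t=x\big]\le r^{j-1}e^\delta\,\psi_j(x,u)\le2^{-1/\ell}\,\underline V(x).$$
Since $\underline V\ge c\|\cdot\|^\theta$ for some $c>0$, it follows that $x_t\to0$ a.s. ∎

## Proof of Proposition 1

*Part 1.* For $\omega=\pm1$, the matrices $A(1)$ and $A(-1)$ can be any two integer matrices. If some product of them is zero, it occurs a.s. and $\lambda=-\infty$. Otherwise, along each realization some standard basis vector remains a nonzero integer vector forever, so $\lambda\ge0$. The existence of a zero product is undecidable (Blondel and Tsitsiklis 1997).

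For the other two parts, the noise coefficients are zero. Let $\Lambda$ be the Laplacian of a graph on $k$ vertices, let $c$ be a positive integer, and put $C=\Lambda/(4c)$. Since $\Lambda$ is positive semidefinite,
$$\gamma:=\max_{\|y\|_\infty\le1}\|Cy\|_1=\mathrm{maxcut}/c.$$
The maximum is attained at a sign vector $y^*$.

*Part 2.* Let the state store the last $k$ values of each of two outputs. Bound the first output by the largest modulus of a stored value of the second. Bound the second by $\|Cy\|_1$, where $y$ lists the stored values of the first.

If $\gamma\ge1$, a value $1$ of the second output allows the first to write $y^*$ during the next $k$ steps. The second output can then be $1$ again, so $\lambda\ge0$. If $\gamma<1$, then $\gamma\le1-1/c$. In this case $\|x_t\|_\infty$ never increases, and it shrinks by the factor $\gamma$ every $2k$ steps. So $\lambda\le-1/(2kc)$.

*Part 3.* Take $x_{t+1}=\pi_t(x_t)$ with $g_i(x)=\|Cx\|_1$ for all $i\le k$. Then $\|x_{t+1}\|_\infty\le\gamma\|x_t\|_\infty$, with equality along $x_t=\gamma^ty^*$. So $\lambda=\log\gamma$. Distinguishing $\gamma\ge1$ from $\gamma\le\gamma_0$ is NP-hard for every fixed $\gamma_0\in(16/17,1)$ (Håstad 2001), and $e^{-1/20}>16/17$. ∎
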